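\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\while}{\mathtt{while}\ }
\newcommand{\Do}{\ \mathtt{do}\ }
\newcommand{\Skip}{\mathtt{skip}}
\newcommand{\fix}{\mathtt{fix}}
\renewcommand{\top}{\mathsf{T}}
\renewcommand{\bot}{\mathsf{F}}
\newcommand{\North}{\mathsf{N}}
\newcommand{\South}{\mathsf{S}}
\newcommand{\East}{\mathsf{E}}
\newcommand{\West}{\mathsf{W}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\origin}{\mathsf{origin}}
\newcommand{\ground}{\mathsf{ground}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\comp}{\mathbin{;}}

\begin{document}

\title[A single four-step program equivalence]{Dynamic logic with a single four-step program equivalence is highly undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
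Goldblatt and Jackson showed that propositional dynamic logic has a $\Pi^1_1$-hard validity problem once it can assert that well-structured programs are equivalent to \texttt{skip}. We show that one such assertion suffices, namely that for the program $a\comp b\comp b\comp a$. Validity is then $\Pi^1_1$-complete with two atomic programs, one propositional variable and two loops, over deterministic or arbitrary models. Over deterministic models, every other sequence of at most four atomic programs, up to renaming, gives a decidable logic. When loops and equivalence assertions are unrestricted, $\Pi^1_1$-completeness needs no modal operators, connectives or propositional variables. Finally, allow $k$ atomic programs, and equivalences between loop-free programs that take at most $\ell$ steps between them. Validity is $\Pi^1_1$-complete over deterministic models when $(k-1)(\ell-2)\geq2$, and over arbitrary models when $\ell\geq3$. In all other cases it is decidable.
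\end{abstract}

\maketitle

\section{Introduction}
Propositional dynamic logic ($\PDL$) cannot tell whether two computations finish in the same state, and the cost of adding this ability depends on how it is added. The logic of deterministic well-structured programs is \texttt{PSPACE}-complete \cite{HR}, and nondeterministic $\PDL$ with program intersection is decidable \cite{dan}. Deterministic $\PDL$ with intersection, however, is $\Pi^1_1$-complete \cite{har}. Goldblatt and Jackson traced the difficulty to the proposition $\fix(p)$, which says that $p$ is equivalent to $\Skip$ at the current state. Their main theorem \cite[Theorem 4.1]{GJ} gives $\Pi^1_1$-hardness of validity, with or without determinism, for every variant of $\PDL$ that has the connectives, the modal operators, composition, \texttt{while}-\texttt{do} and $\fix$.

Their proof uses four atomic programs, six different propositions $\fix(p)$, six loops and an unbounded supply of propositional variables. The closest later work we know is that of Nakamura \cite{nak}. He removes the nesting of modal operators by showing that emptiness is $\Pi^0_1$-complete for deterministic while programs with the graph loop operator, even with two atomic programs and one primitive test. That problem is co-recursively enumerable, so the result does not locate the point at which \emph{high} undecidability begins. Related results include the undecidability of feature logic with path agreements and functional uncertainty, which Baader et al.\ \cite{baa} obtained from group presentations, and the elimination of propositional variables from several dynamic logics by Rybakov and Shkatov \cite{RS}.

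In this article we strengthen the theorem of Goldblatt and Jackson in two ways. First, the single proposition $\fix(a\comp b\comp b\comp a)$ already gives $\Pi^1_1$-completeness, using only the atomic programs $a$ and $b$, one variable and two loops (Theorem~\ref{main}). Second, the connectives and modal operators can be deleted from their hypotheses. For programs built from $a$ and $b$ using only composition and loops of the form $\while\fix(p)\Do q$, equivalence with $\Skip$ is $\Pi^1_1$-complete (Theorem~\ref{pure}). Here the number of loops is unbounded. Both results hold with or without determinism.

We then prove matching upper bounds. Suppose that there are $k$ atomic programs, and that equivalence and intersection may be applied only to loop-free programs taking at most $\ell$ atomic steps between them. Theorem~\ref{frontier} classifies the validity problem over deterministic models as follows.
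\[
\begin{array}{c|ccc}
 & \ell\leq2 & \ell=3 & \ell\geq4\\ \hline
k=1 & \text{decidable} & \text{decidable} & \text{decidable}\\
k=2 & \text{decidable} & \text{decidable} & \Pi^1_1\text{-complete}\\
k\geq3 & \text{decidable} & \Pi^1_1\text{-complete} & \Pi^1_1\text{-complete}
\end{array}
\]
Over arbitrary models, the last row applies for every $k\geq1$. The least obvious decidable case is $k=2$, $\ell=3$, where short cycles may overlap but there are too few edges for them to form a grid. We also show that, over deterministic models and up to renaming, $a\comp b\comp b\comp a$ is the only sequence of at most four atomic programs whose equivalence with $\Skip$ makes $\PDL$ undecidable (Theorem~\ref{unique}). Lastly, in the language of Goldblatt and Jackson, validity for propositions with one loop is arithmetical (Theorem~\ref{oneloop}), so two loops are necessary.

\section{Program constructions}
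A \emph{model} assigns a binary relation on a set of points to each atomic program, and a set of points to each propositional variable. It is \emph{deterministic} if all the atomic relations are partial functions. Composition, union, $^*$, queries $\alpha?$ of arbitrary propositions, and the modal operators have their usual relational meanings. We put $\Skip=\top?$, and $\while\alpha\Do p$ denotes $(\alpha?\comp p)^*\comp(\neg\alpha)?$. A \emph{loop} is an occurrence of \texttt{while}-\texttt{do}.

Write $xp$ for the set of outputs of the program $p$ at the point $x$. Following \cite{GJ}, the \emph{program equivalence} $p\bowtie q$ is true at $x$ when $xp=xq$, and $\fix(p)$ is true at $x$ when $xp=\{x\}$. So $\fix(p)$ is $p\bowtie\Skip$. A \emph{word} is a composite of atomic programs, and we often write composition as juxtaposition. For the empty word $1$, both $[1]\alpha$ and $\langle1\rangle\alpha$ just mean $\alpha$.

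The \emph{basic language} is the one assumed in \cite[Theorem 4.1]{GJ}. Its programs are built from atomic programs by composition and \texttt{while}-\texttt{do}. Its propositions are built from variables by connectives, modal operators and $\fix$.

Three standard observations will be used. The first, which is also central to \cite{GJ}, is that
\begin{equation}\label{box}
[\while\alpha\Do p]\bot\quad\text{is equivalent to}\quad[p^*]\alpha.
\end{equation}
The second concerns substitution of programs for atomic programs and of propositions for variables. If a substitution instance of $\varphi$ is satisfiable then so is $\varphi$, possibly in a nondeterministic model: interpret each symbol by the expression that replaced it.

The third is that a satisfiable proposition of $\PDL$ with $\bowtie$ and $\cap$ has a countable model. To see this, name the satisfying point, expand the model by a relation for each subexpression, and take a countable elementary substructure. Iteration keeps its meaning, because the existence of a path of any given finite length is a first order property. Determinism is also preserved. The semantic clauses for a model on a subset of $\omega$ are arithmetical, so validity over arbitrary or deterministic models lies in $\Pi^1_1$. For our completeness claims it therefore suffices to prove hardness.

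\section{Tilings}
Let $\mathcal T$ be a finite set of tiles, with horizontal and vertical matching relations $\sim_h$ and $\sim_v$ and a distinguished tile $T_0$. A \emph{tiling} is a map $\tau\colon\omega\times\omega\to\mathcal T$ such that $\tau(i,j)\sim_h\tau(i+1,j)$ and $\tau(i,j)\sim_v\tau(i,j+1)$ for all $i,j$. It is \emph{recurring} if $\tau(0,j)=T_0$ for infinitely many $j$. It is \emph{periodic} if, for some $n\geq1$, it depends only on the coordinates modulo $n$.
\begin{itemize}
\item {\bf Tiling Fact 1} (Harel \cite{har}). The existence of a recurring tiling is a $\Sigma^1_1$-complete problem.
\item {\bf Tiling Fact 2} (see \cite[Theorem 3.1.7]{BGG}). No recursive set contains all the tile sets that have a periodic tiling and excludes all those that have no tiling.
\end{itemize}

A direct encoding spends two loops on visiting the grid and further loops on recurrence. We will have the inner loop do both jobs. To arrange this we shear the quadrant so that its columns become finite, and let each occurrence of $T_0$ on the boundary send a signal $\bullet$ to the west. The inner loop will climb a column until it meets a signal.

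Put $\Lambda=\mathcal T\cup\{\circ,\bullet\}$, where $\circ$ and $\bullet$ are not tiles, and define relations on $\Lambda$ by
\begin{align*}
H&={\sim_h}\cup\bigl(\{\circ\}\times(\mathcal T\cup\{\circ\})\bigr)\cup\{(\bullet,\bullet),(\bullet,T_0)\},\\
D&={\sim_v}\cup\{\circ,\bullet\}^2.
\end{align*}
A \emph{skyline} consists of a nondecreasing function $h\colon\omega\to\omega$ and a map $\lambda$ from $\Omega=\{(i,j)\in\omega\times\omega\mid j\leq h(i)\}$ to $\Lambda$, such that
\begin{enumerate}
\item[(S1)] $\lambda(i,j)=\bullet$ if and only if $j=h(i)$;
\item[(S2)] $\lambda(0,0)$ is a tile and $\lambda(0,1)$ is not;
\item[(S3)] $(\lambda(i,j),\lambda(i+1,j))\in H$ whenever both values are defined;
\item[(S4)] $(\lambda(i,j),\lambda(i+1,j+1))\in D$ whenever both values are defined.
\end{enumerate}

\begin{lem}\label{skyline}
If there is a skyline, then there is a recurring tiling. Conversely, a recurring tiling $\tau$ yields a map $\lambda_\tau\colon\omega\times\omega\to\Lambda$ that satisfies \textup{(S2)--(S4)} and takes the value $\bullet$ in every column.
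\end{lem}
\begin{proof}
Consider a skyline. If $(i,j)$ carries a tile then $j<h(i)\leq h(i+1)$. So $(i+1,j)$ and $(i+1,j+1)$ lie in $\Omega$, and they carry tiles by (S3) and (S4). Starting from (S2), we find that every $(i,j)$ with $j\leq i$ lies in $\Omega$ and carries a tile. Hence $h(i)>i$, and $\tau(m,n)=\lambda(m+n,n)$ is a tiling. The positions $(i,i+1)$ also lie in $\Omega$, and by (S2) and (S4) none of them carries a tile.

Now fix $i$ and let $j=h(i)$. The east neighbour of a tile is a tile, so none of $(i,j),\dots,(j-1,j)$ carries a tile. The first of these positions carries $\bullet$. By (S3) they all do, and the tile at $(j,j)$ is $T_0$. Thus $\tau(0,h(i))=T_0$ for every $i$, and $\tau$ is recurring.

For the converse, put $\lambda_\tau(i,j)=\tau(i-j,j)$ when $j\leq i$. When $j>i$, let $\lambda_\tau(i,j)$ be $\bullet$ if $\tau(0,j)=T_0$, and $\circ$ otherwise. The stated properties follow directly from the definitions of $H$ and $D$.
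\end{proof}

\section{Main argument}
We describe a proposition $\gamma$ in terms of programs $\East,\North$ and propositions $\kappa$ and $\alpha_s$ ($s\in\Lambda$). These ingredients will be chosen in the proofs of the theorems.

{\bf Step 0.} Call a point $x$ a \emph{corner} if $x\East$ and $x\North$ are singletons and $x\East\North=x\North\East$. We require that, in every model, $\kappa$ is true only at corners.

{\bf Step 1.} Let $\alpha$ say that exactly one $\alpha_s$ is true. The local constraints are expressed by
\[
\rho=\kappa\wedge\alpha\wedge\bigvee_{(s,t)\in H}\bigl(\alpha_s\wedge\langle\East\rangle\alpha_t\bigr)\wedge\bigvee_{(s,t)\in D}\bigl(\alpha_s\wedge\langle\East\rangle\langle\North\rangle\alpha_t\bigr),
\]
and the initial condition by $\sigma=\bigl(\bigvee_{s\in\mathcal T}\alpha_s\bigr)\wedge\langle\North\rangle(\alpha_\circ\vee\alpha_\bullet)$.

{\bf Step 2.} One column is checked by
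\[
\psi=\bigl\langle\while(\rho\wedge\neg\alpha_\bullet)\Do\North\bigr\rangle\rho.
\]

{\bf Step 3.} All the columns are checked by
\[
\gamma=\sigma\wedge[\while\psi\Do\East]\bot.
\]

\begin{lem}\label{sound}
If $\gamma$ is satisfiable, then $\mathcal T$ has a recurring tiling.
\end{lem}
\begin{proof}
Let $\gamma$ be true at $x_{0,0}$. By \eqref{box}, $\psi$ holds at every point reached from $x_{0,0}$ by iterating $\East$. As $\psi$ implies $\rho$, these points are corners. They therefore form a sequence with $x_{i,0}\East=\{x_{i+1,0}\}$. For each $i$, the truth of $\psi$ gives an $\North$-path $x_{i,0},\dots,x_{i,h(i)}$ on which $\rho$ holds throughout and $\alpha_\bullet$ holds exactly at the last position. Let $\lambda(i,j)$ be the unique $s$ for which $\alpha_s$ is true at $x_{i,j}$.

We show by induction on $j\leq h(i)$ that $j\leq h(i+1)$ and $x_{i,j}\East=\{x_{i+1,j}\}$. This holds for $j=0$. Suppose that it holds for some $j<h(i)$. Then $(\lambda(i,j),\lambda(i+1,j))\in H$ and $\lambda(i,j)\neq\bullet$. So $\lambda(i+1,j)\neq\bullet$, which means that $j<h(i+1)$. As $x_{i,j}$ and $x_{i+1,j}$ are corners,
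\begin{equation}\label{grid}
x_{i,j+1}\East=x_{i,j}\North\East=x_{i,j}\East\North=x_{i+1,j}\North=\{x_{i+1,j+1}\}.
\end{equation}
This completes the induction, and shows that $h$ is nondecreasing. Now (S1) holds by construction, $\sigma$ gives (S2), and $\rho$ gives (S3) and (S4). So Lemma~\ref{skyline} applies.
\end{proof}

We obtain $\kappa$ from a monoid presentation. For a finite set $\mathcal R$ of nonempty words over a finite set $A$ of atomic programs, let $G$ be the monoid with generators $A$ and relations $w=1$ ($w\in\mathcal R$). Call $\mathcal R$ a \emph{grid presentation} if $G$ is a group with a subgroup isomorphic to $\mathbb Z\times\mathbb Z$. We need two familiar examples.

The first is $\{abba\}$, over $\{a,b\}$. Here $a$ has right inverse $bba$ and left inverse $abb$. Hence $a$ is invertible, and so are $b^2=a^{-2}$ and $b$. Thus $G$ is a group, namely the Klein bottle group. The element $aa=b^{-2}$ is central, so it commutes with $ab$. Moreover $G$ acts on the right on $\mathbb Z\times\mathbb Z$ by
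\[
(s,t)a=(s+1,-t),\qquad(s,t)b=(s-1,1-t),
\]
and $aa$ and $ab$ act as the translations by $(2,0)$ and $(0,1)$. So they generate a copy of $\mathbb Z\times\mathbb Z$. This subgroup has finite index, because it contains $bb=(aa)^{-1}$ and $ba=(ab)^{-1}$, and hence every word of even length.

The second is $\{abc,cba\}$, over $\{a,b,c\}$. Both $a$ and $c$ have inverses on each side, and the relations then say that $b=a^{-1}c^{-1}=c^{-1}a^{-1}$. So $G\cong\mathbb Z\times\mathbb Z$.

\begin{thm}\label{main}
Let $\mathcal R$ be a grid presentation over $A$, for example $\{abba\}$ or $\{abc,cba\}$. Consider the propositions of the basic language over $A$ that have one propositional variable and at most two loops, and in which $\fix$ is applied only to words in $\mathcal R$. Their validity problem is $\Pi^1_1$-complete, both over arbitrary models and over deterministic models.
\end{thm}
\begin{proof}
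Suppose that words $u$ and $v$ are equal in $G$. Then $u$ can be transformed into $v$ by finitely many replacements of $dwd'$ by $dd'$ or the reverse, with $w\in\mathcal R$. Such a derivation can be found by search. Let $\kappa_{u,v}$ be the conjunction of the propositions $[d]\fix(w)$ over its steps. In any model, the truth of $[d]\fix(w)$ at $x$ gives $xdw=xd$, and so $xdwd'=xdd'$. Therefore $\kappa_{u,v}$ implies $u\bowtie v$.

For any word $u$, find a word $\bar u$ representing its inverse in $G$, and put
\[
\kappa_u=\kappa_{u\bar u,1}\wedge[u]\kappa_{\bar uu,1}.
\]
Suppose that $\kappa_u$ is true at $x$. The first conjunct gives some $y\in xu$ with $x\in y\bar u$. The second then gives $xu\subseteq y\bar uu=\{y\}$. So $xu$ is a singleton.

Fix words $e$ and $\North$ representing a basis of a subgroup $\mathbb Z\times\mathbb Z$ of $G$. Given $\mathcal T$, identify $\Lambda$ with $\{0,\dots,m-1\}$, take a variable $P$, and put
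\[
\East=e^m,\qquad\alpha_s=\langle e^s\rangle P,\qquad\kappa=\kappa_\East\wedge\kappa_\North\wedge\kappa_{\East\North,\North\East}.
\]
Then $\kappa$ meets the requirement of Step 0. The proposition $\gamma$ is computable from $\mathcal T$, and its only loops are those displayed in Steps 2 and 3. If it has a model, then $\mathcal T$ has a recurring tiling by Lemma~\ref{sound}.

Conversely, let $\tau$ be a recurring tiling. Take $G$ as the set of points, with each atomic program acting by right multiplication. This model is deterministic. Each $\fix(w)$ with $w\in\mathcal R$ is true everywhere, and hence so is $\kappa$. Make $P$ true exactly at the elements $e^{mi+\lambda_\tau(i,j)}\North^j$ with $i,j\in\omega$. Then $\alpha_s$ holds at $\East^i\North^j$ if and only if $s=\lambda_\tau(i,j)$. By Lemma~\ref{skyline}, $\rho$ holds at all these points, $\psi$ holds at every $\East^i$, and $\gamma$ holds at $1$.

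So, over either class of models, $\neg\gamma$ is valid exactly when $\mathcal T$ has no recurring tiling. The result follows from Tiling Fact 1.
\end{proof}

Without determinism, one atomic program is enough if queries are available. The proof uses the well-known device of replacing variables by the lengths of dead-end paths; compare \cite{RS}.

\begin{cor}\label{oneatom}
Extend the basic language by queries and \texttt{if-then-else}. Over arbitrary models, validity is $\Pi^1_1$-complete for propositions with one atomic program and no propositional variables, in which $\fix$ is applied only to loop-free programs taking three atomic steps.
\end{cor}
\begin{proof}
Let $r$ be the atomic program. For $0\leq j\leq3$ put
\[
C_j=\langle r^4\rangle\top\wedge\langle r\rangle\bigl(\langle r^j\rangle\top\wedge[r^{j+1}]\bot\bigr).
\]
Take $\gamma$ for the presentation $\{abc,cba\}$, and let $f\colon G\to\mathbb Z_3$ be the homomorphism sending $a,b,c$ to $0,1,2$. In $\gamma$, replace $P$ by $C_3$, and replace each $u\in\{a,b,c\}$ by
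\[
\mathtt{if}\ C_0\ \mathtt{then}\ (r\comp C_{f(u)}?)\ \mathtt{else\ if}\ C_1\ \mathtt{then}\ (r\comp C_{1+f(u)}?)\ \mathtt{else}\ (r\comp C_{2+f(u)}?),
\]
with sums taken modulo $3$. If the result is satisfiable, then so is $\gamma$.

Conversely, if $\gamma$ is satisfiable then it holds in the model on $G$ constructed above. Add four points $d_0,\dots,d_3$. Let $r$ consist of all the $a$-, $b$- and $c$-edges, the edges $d_{j+1}\to d_j$, the edges $g\to d_{f(g)}$ for $g\in G$, and the edges $g\to d_3$ for those $g$ satisfying $P$. Then $C_j$ holds exactly at the points of $G$ with an edge to $d_j$. Since $ga$, $gb$ and $gc$ have different $f$-values, the replacement for $u$ acts on $G$ exactly as $u$ does. So the substituted proposition is true at $1$.
\end{proof}

The result of \cite{GJ} on finite models can be sharpened in the same way.

\begin{cor}
For $\mathcal R=\{abba\}$, the set of propositions of the form in Theorem~\ref{main} that are valid over finite models is not recursively enumerable. The same holds over finite deterministic models.
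\end{cor}
\begin{proof}
Use the ingredients of Theorem~\ref{main} with $e=aa$ and $\North=ab$, and with $\mathcal T$ in place of $\Lambda$. Obtain $\rho_0$ from $\rho$ by replacing $H$, $D$ and $\langle\East\rangle\langle\North\rangle$ by $\sim_h$, $\sim_v$ and $\langle\North\rangle$. By \eqref{box}, the proposition $\gamma_0=[\East^*][\North^*]\rho_0$ can be written with two loops. Any model of $\gamma_0$ yields a tiling, by the calculation \eqref{grid}.

Suppose that $\tau$ is a tiling of period $n$. The subgroup $K$ generated by $\East^n$ and $\North^n$ has finite index in $G$. Its right cosets form a deterministic model of $\gamma_0$ when $P$ is made true at the cosets $Ke^{mi+\tau(i,j)}\North^j$. By Tiling Fact 2, finite satisfiability of $\gamma_0$ is undecidable. It is recursively enumerable, so its complement is not.
\end{proof}

We now remove the modal operators, connectives and variables. The \emph{pure programs} are those generated by the grammar
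\[
p,q\ ::=\ a\ \mid\ b\ \mid\ p\comp q\ \mid\ \while\fix(p)\Do q.
\]
Nakamura \cite{nak} also replaces modal operators by programs that return to their starting point. Here we must in addition force such programs to be single-valued, and detect that a loop runs forever.

\begin{thm}\label{pure}
It is $\Pi^1_1$-complete to decide whether a pure program is equivalent to $\Skip$ at every point of every model. The same holds for deterministic models. Hence validity is $\Pi^1_1$-hard for every variant of $\PDL$ with at least two atomic programs that can express composition, \texttt{while}-\texttt{do} and $\fix$.
\end{thm}
\begin{proof}
Connectives and queries may be used freely, because in every model
\begin{align*}
\neg\beta&\equiv\fix(\while\beta\Do a),\\
\beta?&\equiv\while\neg\beta\Do(\while\beta\Do a),\\
\beta\wedge\beta'&\equiv\fix(\beta?\comp\beta'?).
\end{align*}
For the first equivalence, a loop started where $\beta$ is true cannot halt at its starting point. For the second, the inner loop does nothing where $\beta$ is false, so the outer loop diverges there.

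For the moment, let $\North,\South,\East,\West$ be atomic programs, and let $\origin$, $\ground$ and the $\alpha_s$ be variables. Put $\bar\East=\West$ and $\bar\North=\South$. For $u\in\{\East,\North\}$ define
\[
\Diamond_u\beta=\fix\bigl(u\comp(\beta\wedge\fix(\bar uu))?\comp\bar u\bigr).
\]
If this holds at $x$, then some $y\in xu$ passes the query and has $y\bar u=\{x\}$. It follows that $xu=y\bar uu=\{y\}$. The converse is clear, so
\begin{equation}\label{diamond}
\Diamond_u\beta\text{ holds at }x\iff xu=\{y\}\text{ and }y\bar u=\{x\}\text{ for some }y\text{ satisfying }\beta.
\end{equation}
Take $\kappa=\Diamond_\East\top\wedge\Diamond_\North\Diamond_\East\,\fix(\West\South\East\North)$. If $\kappa$ holds at $x$, then $x\East$ and $x\North$ are singletons, and $x\North\East=\{z\}$ for some $z$ with $z\West\South=\{x\}$. Also $x\East\North=z\West\South\East\North=\{z\}$. So $x$ is a corner, and Lemma~\ref{sound} applies to the resulting $\gamma$.

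Obtain $\rho'$ and $\sigma'$ from $\rho$ and $\sigma$ by replacing each $\langle u\rangle$ by $\Diamond_u$. By \eqref{diamond}, they imply $\rho$ and $\sigma$ respectively. Put
\begin{align*}
p&=\bigl(\while(\rho'\wedge\neg\alpha_\bullet)\Do\North\bigr)\comp\rho'?\comp(\while\neg\ground\Do\South),\\
\psi'&=\fix(p)\wedge\Diamond_\East\neg\origin,\\
q&=(\while\psi'\Do\East)\comp(\while\neg\origin\Do\West),\\
\gamma'&=\sigma'\wedge\origin\wedge\neg\fix(q).
\end{align*}
A halting computation of $p$ begins with an $\North$-path on which $\rho'$ holds throughout and $\alpha_\bullet$ holds exactly at the end. So $\psi'$ implies $\psi$.

We claim that $\gamma'$ implies $\gamma$. Let $\gamma'$ hold at $x_0$, and suppose that the first loop of $q$ has a halting computation $x_0,\dots,x_n$. For $i<n$, \eqref{diamond} shows that $x_i\East=\{x_{i+1}\}$, that $x_{i+1}\West=\{x_i\}$, and that $\origin$ is false at $x_{i+1}$. So this computation is unique, and the second loop retraces it and stops at $x_0$. This contradicts $\neg\fix(q)$. By \eqref{box}, $[\East^*]\psi'$ holds at $x_0$, and the claim follows.

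Thus a model of $\gamma'$ yields a recurring tiling. Conversely, let $\tau$ be a recurring tiling. Take $\mathbb Z\times\mathbb Z$ with the four unit translations, and interpret the $\alpha_s$ according to $\lambda_\tau$. Make $\origin$ true only at $(0,0)$, and $\ground$ true exactly at the points $(i,0)$. In this model $\Diamond_u$ agrees with $\langle u\rangle$. From $(i,0)$ with $i\geq0$, the program $p$ climbs to the first $\bullet$ and returns, so $\psi'$ holds there. Hence $q$ diverges at $(0,0)$, and $\gamma'$ is true there.

It remains to reduce the signature. Replace each variable $Q$ by $\fix(c_Q)$, where $c_Q$ is a new atomic program. In the model just described, interpret $c_Q$ as the identity on the truth set of $Q$. List all the atomic programs as $c_0,\dots,c_n$, and substitute $b^ia$ for $c_i$. From a deterministic model on $X$, form a deterministic model on $X\times\{0,\dots,n\}$ as follows: $b$ sends $(x,i)$ to $(x,i+1)$ when $i<n$, and $a$ sends $(x,i)$ to $(y,0)$ when $y\in xc_i$. Then $b^ia$ acts on $X\times\{0\}$ as $c_i$ does on $X$.

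After expanding connectives and queries, we have a proposition $\gamma''$ of the form $\fix(p')$ with $p'$ pure. It has a deterministic model if $\mathcal T$ has a recurring tiling. Otherwise it has no model, since it is equivalent to a substitution instance of $\gamma'$. The pure program $\while\gamma''\Do a$ is equivalent to $\Skip$ exactly at the points where $\gamma''$ is false, so Tiling Fact 1 finishes the proof.
\end{proof}

\section{Upper bounds}
Call a program \emph{loop-free} if it is built from atomic programs and queries by composition and union. This includes \texttt{if-then-else}, and the queried propositions may themselves contain iteration. The \emph{length} of a loop-free program is defined by
\[
|a|=1,\qquad|\beta?|=0,\qquad|p\comp q|=|p|+|q|,\qquad|p\cup q|=\max(|p|,|q|).
\]
For $k\geq1$ and $\ell\geq0$, let $\PDL(k,\ell)$ be full $\PDL$ with $k$ atomic programs and arbitrarily many variables, extended by $p\bowtie q$ and $p\cap q$ for loop-free $p,q$ with $|p|+|q|\leq\ell$.

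We prove decidability by bounding the treewidth of models, as is done for $\PDL$ with intersection and converse in \cite{GLL}. We use the following consequence of Rabin's theorem \cite{rab}; see Courcelle \cite{cou}. \emph{Given $t$ and a monadic second order sentence in a finite relational signature, it is decidable whether the sentence has a countable model of treewidth at most $t$.} All our propositions translate effectively into monadic second order logic, as does determinism. So it suffices to give each satisfiable proposition a countable model of computably bounded treewidth, deterministic where required.

Regard a countable model $M$ as a graph, with one edge $x\to y$ labelled $a$ for each $y\in xa$. We may restrict to the connected component of the point of interest. Walks and cycles may traverse edges in either direction, unless they are called directed. Given a set $\mathcal C$ of closed walks, attach a $2$-cell along each of them, and let $M_{\mathcal C}$ be the $1$-skeleton of the universal cover of the resulting complex. Pull back directions, labels and the valuation along the covering map $\pi$. Then $M_{\mathcal C}$ is a countable connected model with the following standard properties.
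\begin{enumerate}
\item[(C1)] Each walk in $M$ lifts uniquely from each point above its start. In particular, $M_{\mathcal C}$ is deterministic if $M$ is.
\item[(C2)] Every lift of a walk in $\mathcal C$ is closed.
\item[(C3)] Every cycle of $M_{\mathcal C}$ is a sum modulo $2$ of lifts of walks in $\mathcal C$.
\end{enumerate}
The last property holds because the cover has trivial first homology.

Recall that the treewidth of a graph is the supremum of the treewidths of its blocks. We use the following observation to identify blocks.
\begin{enumerate}
\item[(B)] Suppose that the edges of a graph are partitioned into classes, and that every cycle is a sum modulo $2$ of closed walks, each lying in one class. Then each block lies in one class.
\end{enumerate}
Indeed, the part of a cycle in any one class is then a sum of closed walks. It has even degree at each vertex, so it is empty or is the whole cycle. And any two edges of a block lie on a common cycle.

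\begin{lem}\label{triangles}
Let $\Gamma$ be a countable simple graph in which every cycle is a sum modulo $2$ of triangles. If every finite subgraph with $n$ vertices has at most $2n$ edges, then $\Gamma$ has treewidth at most $5$.
\end{lem}
\begin{proof}
Partition the edges by the equivalence relation generated by lying in a common triangle. By (B), it suffices to treat the subgraph formed by one class. This subgraph can be built from a single edge in at most $\omega$ steps, each adding a triangle that has an edge already present. A step either adds a new vertex joined to both ends of an old edge, or adds only edges between old vertices. Call the edges added in the second way \emph{extra}.

The number of edges minus twice the number of vertices is initially $-3$. Steps of the first kind leave it unchanged, and each extra edge raises it by one. It never exceeds $0$, so there are at most three extra edges. Let $Z$ consist of one end of each. After $Z$ is deleted, the earlier neighbours of each vertex form a clique of size at most two. The remaining graph therefore has a tree decomposition of width at most $2$. Now add $Z$ to every bag.
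\end{proof}

\begin{thm}\label{frontier}
Let $k\geq1$ and $\ell\geq0$.
\begin{enumerate}
\item Over deterministic models, validity for $\PDL(k,\ell)$ is $\Pi^1_1$-complete if $(k-1)(\ell-2)\geq2$, and is decidable otherwise.
\item Over arbitrary models, it is $\Pi^1_1$-complete if $\ell\geq3$, and is decidable otherwise.
\end{enumerate}
\end{thm}
\begin{proof}
The inequality in (1) holds exactly when $k\geq2$ and $\ell\geq4$, or $k\geq3$ and $\ell\geq3$. These cases are covered by the two examples in Theorem~\ref{main}. Hardness in (2) follows from Corollary~\ref{oneatom}.

For decidability, take a countable connected model $M$, and let $\mathcal C$ consist of all its closed walks of positive length at most $\ell$. We show by simultaneous induction that, for each point $x$ of $M_{\mathcal C}$, every proposition has the same truth value at $x$ and at $\pi x$, and every program $p$ satisfies $\pi(xp)=(\pi x)p$. The ordinary constructions of $\PDL$ are handled by (C1).

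Let $p,q$ be loop-free with $|p|+|q|\leq\ell$. Suppose that $y\in xp$ and $z\in xq$ have $\pi y=\pi z$. There is a walk from $y$ through $x$ to $z$ of length at most $\ell$, and its image is closed. So $y=z$ by (C2). Together with the induction hypothesis, this gives $\pi(xp\cap xq)=(\pi x)p\cap(\pi x)q$. It also shows that $(\pi x)p=(\pi x)q$ implies $xp=xq$, and the reverse implication follows by applying $\pi$. This completes the induction.

Let $\Gamma$ be the simple graph underlying $M_{\mathcal C}$. Modulo $2$, a closed walk of length at most two contributes no edges to $\Gamma$, while one of length three contributes a triangle or nothing. If $\ell\leq2$, then (C3) shows that $\Gamma$ is a tree. This settles both parts for $\ell\leq2$.

Now suppose that $M$ is deterministic. Each point of $M_{\mathcal C}$ has at most $k$ outgoing edges, so any $n$ vertices of $\Gamma$ span at most $kn$ edges. If $k=1$, then the connected graph $\Gamma$ has at most one cycle, and its treewidth is at most $2$. The only remaining case is $k=2$, $\ell=3$. There (C3) and Lemma~\ref{triangles} bound the treewidth by $5$.
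\end{proof}

In deterministic models, $\fix(w)$ is equivalent to $\langle w\cap\Skip\rangle\top$ for every word $w$. So part (1) also holds for strict deterministic $\PDL$ with intersection, under the same restriction on $\cap$. The next result allows any number of atomic programs.

\begin{thm}\label{unique}
Let $w$ be a nonempty word of length at most four. Over deterministic models, validity for $\PDL$ extended by the single proposition $\fix(w)$ is $\Pi^1_1$-complete if $w=abba$ for distinct atomic programs $a,b$, and is decidable otherwise.
\end{thm}
\begin{proof}
Theorem~\ref{main} covers $abba$. Up to renaming, any other $w$ is a power of $a$, or is $abab$, or has a letter occurring exactly once, or is $aabb$. Let $M$ be a countable connected deterministic model of a given proposition involving $k$ atomic programs. Call a directed closed walk labelled $w$ a \emph{$w$-circuit}, so that $\fix(w)$ holds exactly where a $w$-circuit starts. Let $\mathcal C$ be the set of $w$-circuits of $M$. By (C1) and (C2), each point of $M_{\mathcal C}$ satisfies the same propositions as its image. By (C3), every cycle of $M_{\mathcal C}$ is a sum of $w$-circuits.

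Suppose that $w$ is a power of $a$ or is $abab$. By determinism, any edge of a $w$-circuit determines that circuit up to its starting point. So the edge sets of two $w$-circuits are equal or disjoint. By (B), every block of $M_{\mathcal C}$ has at most four edges, which bounds the treewidth.

Next suppose that $w=ucv$, where the letter $c$ occurs in neither $u$ nor $v$. A $w$-circuit is determined by its unique $c$-edge. So a nonempty sum of distinct $w$-circuits contains a $c$-edge, and the edges of $M_{\mathcal C}$ not labelled $c$ form a forest $F$. A $c$-edge $y\to z$ is either a bridge or lies on a $w$-circuit, and in the latter case $y\in zvu$. Assign to each vertex $x$ of $F$ the bag of points reachable from $x$ by a directed path of at most three edges of $F$. The vertices whose bags contain a given point form a connected part of $F$. The bags cover all edges of $F$, and all $c$-edges that are not bridges. Each bag has at most $1+k+k^2+k^3$ elements, which bounds the treewidth of every block.

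For $w=aabb$ we use a different model. Its points are the directed walks of $M$ that start at the satisfying point and contain no $w$-circuit as a consecutive subwalk. Let $s$ be such a walk, and let $e$ be an edge leaving its endpoint. Put an edge with the label of $e$ from $s$ to $se$, unless $se$ ends in a $w$-circuit. In that case, direct the edge to the walk obtained from $se$ by deleting this circuit. Pull back the valuation along the endpoint map. This map is bijective on the edges leaving each point, so the new model is deterministic and the ordinary constructions of $\PDL$ are preserved.

If $\fix(w)$ holds at $s$, then it holds at the endpoint of $s$. Conversely, suppose that it holds at the endpoint, and follow $w$ from $s$. No nonempty proper prefix of $aabb$ is also a suffix, so no deletion occurs before the fourth step. That step returns to $s$. Thus $\fix(w)$ is preserved too. The new model is a tree with additional edges to ancestors at distance three, so its treewidth is at most $3$.
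\end{proof}

Finally we show that the second loop in Theorem~\ref{main} cannot be spared.

\begin{thm}\label{oneloop}
For propositions of the basic language with at most one loop, validity lies in $\Pi^0_2$, both over arbitrary models and over deterministic models. In particular, it is not $\Pi^1_1$-hard.
\end{thm}
\begin{proof}
We first bound the branching in a model $M$ of such a proposition $\varphi$. Write $\varphi$ using boxes only. Associate the program $p\comp(\neg\beta)?$ with each subproposition $[p]\beta$, and the program $p$ with each subproposition $\fix(p)$. Represent these programs by finite automata whose transitions are atomic programs or queries, and let $Q$ be the disjoint union of their state sets. For a point $x$ and $q\in Q$, let $\Out_n(x,q)$ be the set of outputs of computations from $(x,q)$ that halt within $n$ transitions.

For each $(x,q)$, mark a shortest halting computation if there is one. If some $\Out_n(x,q)$ has at least two elements, take the least such $n$, and also mark two computations of length at most $n$ with different outputs. Retain only the edges of $M$ that are used by the first transition of a marked computation. Each point now has at most $3|Q|$ outgoing edges.

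Evaluate queries as in $M$ for the moment. We claim that $\min(2,|\Out_n(x,q)|)$ is unchanged, and use induction on $n$. Computations of length zero are unaffected. A marked computation from $(x,q)$ of positive length at most $n$ starts with a retained transition to some $(y,q')$. If $\Out_{n-1}(y,q')$ had at least two elements, then by induction it still does, and hence so does $\Out_n(x,q)$. Otherwise its only element was the output of the marked computation, and by induction that output survives. The claim follows from the choice of marked computations.

Output sets can only shrink. So the claim shows that the properties of being empty and of being equal to $\{x\}$ are unchanged. By induction on subpropositions, all their truth values are preserved, including those of the queries.

Now let $\varphi_n$ result from $\varphi$ by keeping only those computations of the loop that halt within $n$ iterations. It translates effectively into first order logic. The loop $L$, if present, occurs in a subproposition $[uLv]\beta$ or $\fix(uLv)$, where $u$ and $v$ are possibly empty words and $\beta$ contains no loop. At each point, the output sets of the approximations to $uLv$ increase to its true output set. So the approximations to this subproposition eventually have the correct truth value there. In a finitely branching model, the truth of $\varphi$ at $x$ depends on this subproposition at only finitely many points. Hence $\varphi$ and $\varphi_n$ agree at $x$ for all large $n$.

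It follows that $\varphi$ is satisfiable if and only if, for some $m$, the following first order theory with a constant $x$ is consistent: every point has at most $3|Q|$ outgoing edges, and $\varphi_n$ holds at $x$ for each $n\geq m$. For deterministic models, add the axioms of determinism. Consistency of a recursive theory is a $\Pi^0_1$ condition. So satisfiability lies in $\Sigma^0_2$, and validity lies in $\Pi^0_2$.
\end{proof}

\end{document}
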